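\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{mathptmx}

\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\def\Re{\mathrm{Re}}
\def\Im{\mathrm{Im}}
\def\Tr{\mathrm{Tr}}
\def\ad{\mathrm{ad}}
\def\rT{\mathrm{T}}
\def\re{\mathrm{e}}
\def\rd{\mathrm{d}}
\def\mR{\mathbb{R}}
\def\mC{\mathbb{C}}
\def\mH{\mathbb{H}}
\def\bE{\mathbf{E}}
\def\bra{\langle}
\def\ket{\rangle}
\def\ox{\otimes}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cR{\mathcal{R}}
\def\cS{\mathcal{S}}
\def\sj{\mathsf{j}}
\def\lmax{\lambda_{\max}}
\def\wt{\widetilde}
\def\wh{\widehat}

\title{\LARGE \bf Spectral edges of the transverse Hamiltonian for finite-level quantum stochastic systems and their application to feedforward quantum control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
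\maketitle
\thispagestyle{empty}
\pagestyle{plain}

\begin{abstract}
The transverse Hamiltonian generates the response of a Hudson-Parthasarathy evolution to a perturbation of its energy operators. We study the edges of its spectrum for an $n$-level system with the identity scattering matrix. A distinguished perturbation of the system Hamiltonian is the sum $D$ of the commutators $[c^{\dagger},c]$ over the Lindblad operators $c$. We prove that its transverse Hamiltonian is bounded above by $2\ln n$ at all times. The same argument extends an entropy inequality for Markovian dynamics, in integrated form, to every input field state independent of the system. Under a generic Lie rank condition on the coupling operators, we determine the spectral edges for every perturbation, with an error bounded uniformly in time. If also $D\ne 0$, the long-time averaged states attainable by input fields of unrestricted energy and bandwidth are exactly those in which $D$ has a nonpositive mean. In particular, within this model, no quantum state of light inverts a two-level atom on long-time average without feedback.
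\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

An open quantum system and the broadband boson fields which drive it undergo a joint unitary evolution $U(t)$. In the Hudson-Parthasarathy calculus \cite{HP,P}, this evolution solves a quantum stochastic differential equation (QSDE) built from a Hamiltonian $H$ and a vector $L$ of coupling operators. Vladimirov \cite{V1} described the effect of perturbing these operators by means of the \emph{transverse Hamiltonian} $Q(t):=iU(t)^{\dagger}\partial_{\epsilon}U(t)$, which generates a motion in the perturbation parameter $\epsilon$ regarded as a fictitious time.

This operator has mainly been used through its moments for vacuum or coherent inputs. Its averaged commutators give optimality conditions for coherent quantum filters \cite{V1,V2}, and the variance of the same generator gives the quantum Fisher information of a Markov process \cite{CBG,GK}. However, a basic question about any Hamiltonian is where its spectrum begins and ends, and this is the question we ask about $Q(t)$. It has an operational meaning. If $H$ alone is perturbed, in a direction $K$, then $Q(t)$ is the time integral of the evolved observable $K$. The top of its spectrum is therefore the value of an optimal control problem whose decision variable is the entire quantum state of the system and the incoming light.

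Existing results on such problems concern particular classes of inputs. The theory of cascaded systems \cite{C,G,GJ} treats a prescribed source. For example, a two-level atom driven by an incoherently pumped two-level source has a steady-state excited population of at most about $0.35$ \cite{LSVL}. Reachable and stabilizable states have been studied for master equations controlled by incoherent light \cite{Pe} or by fast unitary operations \cite{MEDS}. A lower bound for the rate of entropy change is also known for Markovian dynamics \cite{BN,DKSW}. A general input, however, has quantum correlations between different moments of time and does not lead to a Markovian master equation. We are not aware of a previous description of the time averages attainable with arbitrary inputs, even for a two-level atom.

The present paper gives an answer for $n$-level systems with the identity scattering matrix. It involves a single Hermitian matrix $D:=\sum_k[c_k^{\dagger},c_k]$, where $c_k$ are the Lindblad operators. Let $Q_K(t)$ be the transverse Hamiltonian for the perturbation $H\mapsto H+\epsilon K$. We show that every such system satisfies the operator inequality
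\begin{equation}\label{intro1}
  Q_D(t)\preccurlyeq 2\ln n,
  \qquad t\geqslant 0 .
\end{equation}
We then show that this is generically the only obstruction. If the coupling operators satisfy the Lie rank condition of controllability, then, for every Hermitian $K$,
\begin{equation}\label{intro2}
  \lmax(Q_K(t))
  =
  t\min_{\theta\geqslant 0}\lmax(K-\theta D)+O(1),
\end{equation}
where the remainder lies between $0$ and $2\theta\ln n$ for a minimizing $\theta$. The optimization over all states on a Fock space thus reduces to a convex problem in one real variable, in which $H$ does not appear. A perturbation of $L$ either reduces to one of $H$ by a change of basis or makes $Q(t)$ unbounded on both sides. The inputs which approach the value (\ref{intro2}) are not subject to constraints on energy or bandwidth.

The proof of (\ref{intro1}) continues the fictitious time into the complex plane. The perturbed evolution is unitary for real $\epsilon$, and, for the direction $D$, its partial transpose is unitary when $\Im\,\epsilon=\frac12$. This resembles the crossing and quantum determinant relations of integrable models \cite{KBI}, which include the two-level atom in a unidirectional field \cite{RY}, although no integrability is needed here. We combine this observation with the three lines theorem, whose use for entropy inequalities is well established \cite{B,W}, and with a contraction argument of Lin, Kim and Hsieh \cite{LKH}. The lower bound in (\ref{intro2}) borrows group averaging from dynamical decoupling \cite{VKL} and the idea that squeezed light can have pure dark states \cite{PK}.

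The remaining sections are arranged as follows. Section~\ref{sec:not} fixes the notation, and Section~\ref{sec:sys} describes the model. Section~\ref{sec:coup} deals with perturbations of the coupling. Section~\ref{sec:div} proves (\ref{intro1}) and its entropy form. Section~\ref{sec:stab} constructs input fields which stabilize pure states, and Section~\ref{sec:edge} uses them to obtain (\ref{intro2}). Section~\ref{sec:ff} applies the results to control without feedback. Section~\ref{sec:conc} concludes.

\section{NOTATION}\label{sec:not}

The real space of Hermitian matrices of order $n$ is $\mH_n$. Inner products $\bra\cdot,\cdot\ket$ are linear in the second argument, $(\cdot)^{\dagger}$ is the adjoint, and $\Im A:=\frac{1}{2i}(A-A^{\dagger})$. A bar denotes complex conjugation in the standard basis. For a column $L$ of operators, $L^{\rT}$ is the row of the same operators, and commutators such as $[G,L]$ are taken entrywise. The operator and trace norms are $\|\cdot\|$ and $\|\cdot\|_1$, and $\preccurlyeq$ is the ordering of quadratic forms. Identity factors in tensor products are omitted, and scalars are identified with multiples of the identity $I$. For a symmetric operator $A$, we write $\lmax(A)$ for the supremum of $\bra\Psi,A\Psi\ket$ over unit vectors in its domain. For bounded $A$, this is the top of the spectrum. A state is a density operator $\rho$, its entropy is $S(\rho):=-\Tr(\rho\ln\rho)$, and $\bE$ denotes expectation.

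\section{FINITE-LEVEL QUANTUM STOCHASTIC SYSTEMS}\label{sec:sys}

The system space is $\cH:=\mC^n$, with $n\geqslant 2$. The fields are an even number $m$ of quantum Wiener processes $W:=(W_k)_{1\leqslant k\leqslant m}$ on a boson Fock space $\cF$, with
\begin{equation}\label{Ito}
  \rd W\rd W^{\rT}=\Omega\rd t,
  \qquad
  \Omega:=I_m+iJ,
  \qquad
  J:=\begin{bmatrix}0&I_{m/2}\\-I_{m/2}&0\end{bmatrix}.
\end{equation}
Given $H,L_1,\ldots,L_m\in\mH_n$, the evolution on $\cH\ox\cF$ is defined by
\begin{equation}\label{dU}
  \rd U=-\Big(i(H\rd t+L^{\rT}\rd W)+\frac12L^{\rT}\Omega L\rd t\Big)U,
  \qquad U(0)=I .
\end{equation}
These are the conventions of \cite{V1}, except that our symbols for system operators always denote their initial values. The flow $\sj_t(\sigma):=U(t)^{\dagger}\sigma U(t)$ satisfies
\begin{equation}\label{flow}
  \rd\sj_t(\sigma)=\sj_t(\cG(\sigma))\rd t-i\sj_t([\sigma,L^{\rT}])\rd W,
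  \qquad
  \cG(\sigma):=i[H,\sigma]+\frac12\big(L^{\rT}\Omega[\sigma,L]+[L^{\rT},\sigma]\Omega L\big).
\end{equation}
The Lindblad operators of the generator $\cG$ are $c_k:=L_k+iL_{k+m/2}$ for $1\leqslant k\leqslant m/2$. The initial system-field state is arbitrary unless specified, and $\rho(t)$ denotes the reduced state of the system, so that $\bE\sj_t(\sigma)=\Tr(\rho(t)\sigma)$.

We will use the following standard facts \cite{HP,P}. Let $\cE\subset\cF$ be the span of the exponential vectors with locally bounded test functions. A linear QSDE with piecewise constant matrix coefficients has a solution on $\cH\ox\cE$, given by an absolutely convergent Picard series. The solution is unique, since its matrix elements between exponential vectors satisfy linear ODEs. If the coefficient has the form of the bracket in (\ref{dU}), the solution is unitary, whether the bracket stands to the left or to the right of the unknown. Also, $\cF$ factorizes over disjoint time intervals, and $U(t)U(s)^{\dagger}$ is a time shift of $U(t-s)$ which involves only the system and the field on $[s,t]$.

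In a coherent field state with $\bE\,\rd W=u(t)\rd t$, the increment $\rd W$ in the mean of a stochastic integral can be replaced with $u\rd t$. By (\ref{flow}), the generator then becomes $\cG+i\,\ad_{u^{\rT}L}$, where $\ad_A:=[A,\cdot]$. A \emph{pulse} with parameters $(k,\vartheta)$ and length $\nu$ is a time interval of this length on which the field is coherent, with $u_k=\vartheta/\nu$ and the other entries of $u$ zero. It acts on system operators by the map
\begin{equation}\label{pulse}
  \exp(\nu\cG+i\vartheta\,\ad_{L_k})\longrightarrow\exp(i\vartheta\,\ad_{L_k}),
  \qquad \nu\to0,
\end{equation}
and so approximates the unitary matrix $\re^{-i\vartheta L_k}$.

Now let the energy operators be perturbed as $H+\epsilon K$ and $L+\epsilon M$, with $K,M_1,\ldots,M_m\in\mH_n$. According to \cite[Theorem 1]{V1}, the transverse Hamiltonian at $\epsilon=0$ is
\begin{equation}\label{Q}
  Q(t)=\int_0^t\Big(\sj_s\big(K-\Im(L^{\rT}\Omega M)\big)\rd s+\sj_s(M)^{\rT}\rd W(s)\Big).
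\end{equation}
We take (\ref{Q}) as the definition of a symmetric operator on $\cH\ox\cE$. For $M=0$, it extends to the bounded operator
\begin{equation}\label{QK}
  Q_K(t):=\int_0^t\sj_s(K)\rd s .
\end{equation}
Since $Q(t)$ is linear in $(K,M)$, it suffices to study the upper spectral edge. A special role will be played by the traceless Hermitian matrix
\begin{equation}\label{D}
  D:=L^{\rT}\Omega L-L^{\rT}\overline{\Omega}L
  =2iL^{\rT}JL
  =\sum_{k=1}^{m/2}[c_k^{\dagger},c_k].
\end{equation}
We call $D$ the \emph{divergence} of the system. The name comes from the linear oscillators of \cite[Section IV]{V1}, for which the expression (\ref{D}) equals the divergence $\Tr A$ of the drift $AX$.

\section{PERTURBATIONS OF THE COUPLING OPERATORS}\label{sec:coup}

The first theorem reduces the problem to the operators (\ref{QK}). The perturbations which it singles out are infinitesimal changes of basis in $\cH$. They appear in \cite{GK} as directions which cannot be identified from the stationary output.

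\begin{theorem}\label{th:coup}
If $M=i[G,L]$ for some $G\in\mH_n$, then
\begin{equation}\label{gauge}
  Q(t)=Q_{K-i[G,H]}(t)+G-\sj_t(G).
\end{equation}
If there is no such $G$, then $Q(t)$ is unbounded both above and below for every $t>0$.
\end{theorem}

\begin{proof}
If $M=i[G,L]$, then (\ref{flow}) gives $\cG(G)=-i[G,H]+\Im(L^{\rT}\Omega M)$ and $\rd\sj_t(G)=\sj_t(\cG(G))\rd t-\sj_t(M)^{\rT}\rd W$. Adding this to the differential of (\ref{Q}) yields (\ref{gauge}).

For the second assertion, it suffices, by the symmetry $(K,M)\mapsto(-K,-M)$, to construct $G$ assuming that $\lmax(Q(t))<+\infty$ for some $t>0$. The flow of the ODE $\partial_{\vartheta}G=i[L_k,G]+M_k$ on $\mH_n$ is
$$
  T_{k,\vartheta}(G):=\re^{i\vartheta L_k}G\re^{-i\vartheta L_k}+\int_0^{\vartheta}\re^{isL_k}M_k\re^{-isL_k}\rd s .
$$
The finite compositions $T=T_{k_1,\vartheta_1}\circ\cdots\circ T_{k_r,\vartheta_r}$ form a group. Each has the form $T(G)=g^{\dagger}Gg+T(0)$ with a unitary $g$, and is an isometry for the Frobenius distance. Start the system in a unit vector $\psi$, apply the pulses $(k_1,\vartheta_1),\ldots,(k_r,\vartheta_r)$ of length $\nu<t/r$ in this order, and leave the rest of the field in vacuum. Then
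$$
  \bE Q(t)=\int_0^t\Tr\big(\rho(s)(K-\Im(L^{\rT}\Omega M))\big)\rd s+\int_0^t\Tr\big(\rho(s)u(s)^{\rT}M\big)\rd s .
$$
By (\ref{pulse}), applied also to parts of a pulse, the last integral tends to $\bra\psi,T(0)\psi\ket$ as $\nu\to0$. Hence
$$
  T(0)\preccurlyeq C:=\lmax(Q(t))+t\|K-\Im(L^{\rT}\Omega M)\|
$$
for every $T$ in the group. The same bound for $T^{-1}(0)=-gT(0)g^{\dagger}$ shows that $\|T(0)\|\leqslant C$. The orbit of $0$ is therefore bounded, and the centre $G$ of the unique smallest closed Frobenius ball containing it is fixed by the group. This $G$ is an equilibrium of each of the above ODEs, which means that $M_k=i[G,L_k]$ for all $k$.
\end{proof}

\section{COMPLEX FICTITIOUS TIME AND THE DIVERGENCE INEQUALITY}\label{sec:div}

A nonzero divergence has eigenvalues of both signs, so the immediate bound $Q_D(t)\preccurlyeq t\lmax(D)$ grows linearly in time. We will now replace it with a constant. In order to obtain an entropy inequality at the same time, we include two finite-dimensional reference spaces $\cR_1$, $\cR_2$ on which $U(t)$ acts as the identity.

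\begin{theorem}\label{th:div}
Let $\alpha$ and $\beta$ be positive definite operators on $\cH\ox\cR_1$ and $\cH\ox\cR_2$, with partial traces $\wh\alpha:=\Tr_{\cH}\alpha$ and $\wh\beta:=\Tr_{\cH}\beta$. Then, for every system (\ref{dU}) and every $t\geqslant0$,
\begin{equation}\label{opineq}
  Q_D(t)\preccurlyeq\ln\wh\alpha-\ln\alpha+\sj_t(\ln\wh\beta-\ln\beta)
\end{equation}
on $\cH\ox\cF\ox\cR_1\ox\cR_2$. In particular,
\begin{equation}\label{2lnn}
  Q_D(t)\preccurlyeq2\ln n .
\end{equation}
\end{theorem}

\begin{proof}
For $z\in\mC$, let $Y_z$ be the solution of $\partial_tY_z=-iz\,\sj_t(D)Y_z$ with $Y_z(0)=I$. Its Dyson series converges in norm, so that $Y_z(t)$ is an entire function of $z$, and
\begin{equation}\label{Y}
  Y_z(t)=I-izQ_D(t)+O(|z|^2)\quad (z\to 0),
  \qquad
  \|Y_z(t)\|\leqslant\re^{t\|D\|\,|\Im z|}.
\end{equation}
The last bound follows by differentiating $\|Y_z(t)\Psi\|^2$ in time. By the quantum Ito formula, $U_z:=UY_z$ solves (\ref{dU}) with $H+zD$ in place of $H$. It is unitary for real $z$.

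Now let $z=x+\frac i2$ with $x\in\mR$. Then $-izD=-ixD+\frac12D$, and (\ref{D}) gives
\begin{equation}\label{dUz}
  \rd U_z=-\Big(i\big((H+xD)\rd t+L^{\rT}\rd W\big)+\frac12L^{\rT}\overline\Omega L\rd t\Big)U_z .
\end{equation}
Regard $U_z$ as an $(n\times n)$-matrix of operators on $\cF$, and define its partial transpose by $\wt U_{jk}:=(U_z)_{kj}$. Transposition moves the numerical matrices in (\ref{dUz}) to the right of the unknown. It turns Hermitian matrices into their complex conjugates and, since $\overline\Omega_{jk}=\Omega_{kj}$, it turns $L^{\rT}\overline\Omega L$ into $\sum_{j,k}\Omega_{kj}\overline L_k\overline L_j=\overline L^{\rT}\Omega\overline L$. Thus
\begin{equation}\label{dUt}
  \rd\wt U=-\wt U\Big(i\big((\overline H+x\overline D)\rd t+\overline L^{\rT}\rd W\big)+\frac12\overline L^{\rT}\Omega\overline L\rd t\Big),
  \qquad \wt U(0)=I .
\end{equation}
The bracket again has the form of that in (\ref{dU}), and hence $\wt U(t)$ is unitary.

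With $t$ fixed, consider the entire function
$$
  F(z):=B(z)U_z(t)A(z),
  \qquad
  A(z):=\wh\alpha^{\,iz}\alpha^{-iz},
  \qquad
  B(z):=\beta^{-iz}\wh\beta^{\,iz}.
$$
By (\ref{Y}), it is bounded on the strip $0\leqslant\Im z\leqslant\frac12$, and it is unitary on the real line. We will show that it is a contraction on the upper boundary. For $z=x+\frac i2$,
$$
  AA^{\dagger}=\wh\alpha^{\,ix-1/2}\alpha\,\wh\alpha^{\,-ix-1/2},
  \qquad
  B^{\dagger}B=\wh\beta^{\,-ix-1/2}\beta\,\wh\beta^{\,ix-1/2}.
$$
Write $A$ and $B$ as $(n\times n)$-matrices of operators on $\cR_1$ and $\cR_2$. Taking partial traces over $\cH$ gives
\begin{equation}\label{rows}
  \sum_{k,b}A_{kb}(A_{kb})^{\dagger}=I,
  \qquad
  \sum_{a,j}(B_{aj})^{\dagger}B_{aj}=I .
\end{equation}
The entries of $A$, $B$ and $\wt U$ act on three different tensor factors, so entries of different matrices commute. Hence, for vectors $\Phi=(\Phi_a)$ and $\Psi=(\Psi_b)$ with components in $\cF\ox\cR_1\ox\cR_2$,
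$$
  \bra\Phi,F(z)\Psi\ket
  =\sum_{a,j,k,b}\bra\Phi_a,B_{aj}\wt U_{kj}A_{kb}\Psi_b\ket
  =\sum_{a,b}\sum_{j,k}\bra(A_{kb})^{\dagger}\Phi_a,\wt U_{kj}B_{aj}\Psi_b\ket .
$$
Apply the unitarity of $\wt U$ to the inner sum and the Cauchy-Schwarz inequality to the outer one. In view of (\ref{rows}), this yields
$$
  |\bra\Phi,F(z)\Psi\ket|^2
  \leqslant
  \sum_{a,b,k}\|(A_{kb})^{\dagger}\Phi_a\|^2
  \sum_{a,b,j}\|B_{aj}\Psi_b\|^2
  =\|\Phi\|^2\|\Psi\|^2 .
$$

The three lines theorem now implies that $\|F(z)\|\leqslant1$ throughout the strip. On the other hand, as $y\to0+$,
$$
  U(t)^{\dagger}F(iy)
  =\sj_t(B(iy))Y_{iy}(t)A(iy)
  =I+y\big(\sj_t(\ln\beta-\ln\wh\beta)+Q_D(t)+\ln\alpha-\ln\wh\alpha\big)+O(y^2)
$$
in norm. Since the left-hand side is a contraction, the self-adjoint coefficient of $y$ is negative semi-definite, which is (\ref{opineq}). The choice $\cR_1=\cR_2=\mC$ and $\alpha=\beta=I$ gives (\ref{2lnn}).
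\end{proof}

At $t=0$, the inequality (\ref{opineq}) is the operator form of strong subadditivity in \cite[Theorem 2]{LKH}. The estimate following (\ref{rows}) is the argument of that paper with the unitary operator $\wt U$ inserted. Averaging (\ref{opineq}) leads to the following result.

\begin{theorem}\label{th:ent}
Let the initial state be $\varpi\ox\upsilon$, where $\varpi$ is any state of the system and $\upsilon$ is any state of the fields. Then
\begin{equation}\label{ent}
  S(\rho(t))-S(\varpi)\geqslant\int_0^t\Tr(\rho(s)D)\rd s,
  \qquad t\geqslant0 .
\end{equation}
\end{theorem}

\begin{proof}
Let $\pi$ be a pure state on $\cH\ox\cR_1$ whose marginal on $\cH$ is $\varpi$. Use (\ref{opineq}) with $\cR_2=\mC$, $\alpha=\pi+\varepsilon I$ and $\beta=\rho(t)+\varepsilon I$, and average it over $\pi\ox\upsilon$. The two marginals of $\pi$ have the same nonzero eigenvalues, and hence
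$$
  \bE Q_D(t)\leqslant\Tr\big(\varpi\ln(\varpi+n\varepsilon I)\big)-\ln(1+\varepsilon)+\ln(1+n\varepsilon)-\Tr\big(\rho(t)\ln(\rho(t)+\varepsilon I)\big).
$$
It remains to let $\varepsilon\to0+$.
\end{proof}

For the vacuum input, (\ref{ent}) is the integral of the known bound $\partial_tS(\rho)\geqslant\Tr(\rho D)$ for Markovian dynamics \cite{BN,DKSW}. That differential bound fails for general inputs. For example, an atom can absorb a suitably shaped photon almost surely \cite{SAL}, and in the last stage of this process its entropy decreases while $\Tr(\rho D)>0$. The next example shows that, as a bound for all $n$-level systems, (\ref{2lnn}) is optimal up to an additive constant.

\begin{example}
Consider Dicke's superradiant ladder \cite{Di} with $m=2$, $H=0$, basis vectors $e_0,\ldots,e_{n-1}$ and
$$
  c_1=\sum_{k=0}^{n-2}\sqrt{r_k}\,e_{k+1}e_k^{\dagger},
  \qquad r_k:=(k+1)(n-1-k).
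$$
Then $De_k=(n-1-2k)e_k$. Since $H=0$, the Ito formula shows that $U(s)^{\dagger}DU(s)$ and $U(s)DU(s)^{\dagger}$ have the same vacuum average $\re^{s\cG}(D)$. Therefore, the vector $\Psi:=U(\tau)^{\dagger}(e_0\ox\mathrm{vac})$ satisfies
$$
  \bra\Psi,Q_D(2\tau)\Psi\ket
  =\int_0^{2\tau}\bra e_0,\re^{|s-\tau|\cG}(D)e_0\ket\rd s
  =2\int_0^{\tau}(n-1-2\mu(s))\rd s .
$$
Here, $\mu(s)$ is the mean of a pure birth process with rates $r_k$ started at $0$. From $\dot\mu\leqslant(n-1)(\mu+1)$ it follows that $\mu(s)\leqslant\re^{(n-1)s}$. With $(n-1)\tau=\ln\frac n2$, we obtain $\lmax(Q_D(2\tau))\geqslant2\ln n-2\ln2-2$.\hfill$\blacktriangle$
\end{example}

\section{STABILIZATION OF PURE STATES BY INPUT FIELDS}\label{sec:stab}

For the converse results, we use the \emph{Lie rank condition}
\begin{equation}\label{Lie}
  \mathrm{Lie}_{\mR}(iI,iL_1,\ldots,iL_m)=i\mH_n ,
\end{equation}
whose left-hand side is the real Lie algebra generated by the listed matrices. It holds for an open dense set of vectors $L$, because its failure is an algebraic condition, $m\geqslant2$, and $\mathfrak{su}(n)$ has a pair of generators \cite{K}. Under (\ref{Lie}), every unitary matrix is, up to a phase, a finite product of matrices $\re^{-i\vartheta L_k}$ \cite{JS}. By (\ref{pulse}), it can be approximated by an arbitrarily short sequence of pulses.

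Pulses can rotate the system state but do not stop it from becoming entangled with the field. The following theorem suppresses this entanglement by correlating the field on the intervals between the pulses.

\begin{theorem}\label{th:stab}
Suppose (\ref{Lie}) holds, and let $\psi\in\cH$ be a unit vector such that
\begin{equation}\label{kappa}
  \kappa:=-\frac{\bra\psi,D\psi\ket}{n-1}\geqslant0 .
\end{equation}
Then, for any $t>0$ and $\varepsilon>0$, there is a field state $\upsilon$ such that, for every initial state of the form $\varpi\ox\upsilon$, the infidelity $p(s):=1-\bra\psi,\rho(s)\psi\ket$ satisfies
\begin{equation}\label{stab}
  \int_0^tp(s)\rd s\leqslant p(0)\int_0^t\re^{-\kappa s}\rd s+\varepsilon .
\end{equation}
\end{theorem}

\begin{proof}
In the first four steps, we allow instantaneous unitary operations on the system. They are replaced with pulses in the last step.

\emph{Step 1: unitary matrices.} Let $P:=\psi\psi^{\dagger}$, and let $\chi_1,\ldots,\chi_{n-1}$ be an orthonormal basis of $\psi^{\perp}$. On $\psi^{\perp}$, take the $(n-1)^2$ products $v$ of powers of the cyclic shift and clock matrices in this basis. Conjugation by $v$, averaged over this set, sends a matrix to the scalar matrix with the same trace. Let $g_1,\ldots,g_N$, where $N:=2(n-1)^2$, be the unitary matrices which fix $\psi$ and act on $\psi^{\perp}$ as $v$ or as $iv$. Then
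\begin{equation}\label{twirl}
  \frac1N\sum_{a=1}^Ng_a\chi_l\chi_r^{\dagger}g_a^{\dagger}=\frac{\delta_{lr}}{n-1}(I-P),
  \qquad
  \sum_{a=1}^Ng_a\chi_l\ox g_a\chi_r=0,
\end{equation}
where the second sum vanishes because the terms for $v$ and $iv$ cancel.

\emph{Step 2: a field vector.} The increments $w_a:=W(\frac aN)-W(\frac{a-1}N)$ satisfy $[w_{aj},w_{a'k}]=\frac{2i}N\delta_{aa'}J_{jk}$. Up to scaling, they are the positions and momenta of $Nm/2$ field modes. Define
\begin{equation}\label{Xi}
  \Xi:=\sum_{a=1}^N\sum_{k=1}^m g_a^{\dagger}L_kg_a\ox w_{ak},
  \qquad
  b_l:=\chi_l^{\dagger}\,\Xi\,\psi=\sum_{a,k}\bra g_a\chi_l,L_k\psi\ket w_{ak},
\end{equation}
so that $\psi^{\dagger}\Xi\chi_l=b_l^{\dagger}$. The identities (\ref{twirl}) imply that
\begin{align}
\label{bb}
  [b_l,b_r]
  &=\frac{2i}N\sum_{a,j,k}J_{jk}\bra g_a\chi_l,L_j\psi\ket\bra g_a\chi_r,L_k\psi\ket=0,\\
\label{bbdag}
  [b_l^{\dagger},b_r]
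  &=\frac{2i}N\sum_{a,j,k}J_{jk}\bra L_j\psi,g_a\chi_l\ket\bra g_a\chi_r,L_k\psi\ket
  =\frac{2i\delta_{lr}}{n-1}\sum_{j,k}J_{jk}\bra\psi,L_j(I-P)L_k\psi\ket
  =-\kappa\delta_{lr}.
\end{align}
The last equality uses (\ref{D}), (\ref{kappa}) and the symmetry of $\bra\psi,L_jPL_k\psi\ket$ in $j$ and $k$.

If $\kappa>0$, the real and imaginary parts of the $b_l$ are scaled canonical pairs, which can be completed to a symplectic basis. A linear symplectic change of variables thus turns the $b_l$ into multiples of annihilation operators. If $\kappa=0$, these real and imaginary parts all commute, and such a change turns the $b_l$ into linear combinations of positions. The change of variables is implemented by a unitary operator which preserves Gaussian vectors \cite{F}. Take the vacuum of the new variables in the first case, and a Gaussian vector with small position variances in the second. For any given $\eta>0$, this provides a unit vector $\phi$ with
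\begin{equation}\label{dark}
  \sum_{l=1}^{n-1}\|b_l\phi\|^2<\eta .
\end{equation}
The span of the coherent vectors of these modes is dense for the graph norm of the square root of their number operator, and the $b_l$ are continuous for this norm. With the remaining modes in vacuum, we can therefore assume that $\phi\in\cE$.

\emph{Step 3: one cycle.} A cycle is a time interval of length $\delta$ divided into $N$ equal slots. Apply $g_a$ at the start of the $a$th slot and $g_a^{\dagger}$ at its end. Identify the Fock space of the cycle with that over $[0,1]$ by rescaling time, and put it in the state $\phi$. The evolution over the cycle is then $R(1)$, where $R(s)$ solves (\ref{dU}) with the energy operators $\delta g_a^{\dagger}Hg_a$ and $\sqrt\delta g_a^{\dagger}Lg_a$ on the $a$th slot. Since $\phi\in\cE$ does not depend on $\delta$, the Picard series gives
\begin{equation}\label{Picard}
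  R(s)(\xi\ox\phi)=\xi\ox\phi+O(\sqrt\delta),
  \qquad
  R(1)(\xi\ox\phi)=(I-i\sqrt\delta\,\Xi)(\xi\ox\phi)+O(\delta)
\end{equation}
in norm as $\delta\to0$, uniformly over $s\in[0,1]$ and unit vectors $\xi\in\cH$. By (\ref{dark}), the probability of leaving $\psi$ is
\begin{equation}\label{out}
  \|(I-P)R(1)(\psi\ox\phi)\|^2
  =\delta\sum_l\|b_l\phi\|^2+O(\delta^{3/2})
  \leqslant\eta\delta+O(\delta^{3/2}).
\end{equation}
For a unit vector $\chi\perp\psi$, the operator $b:=\chi^{\dagger}\Xi\psi$ satisfies $[b,b^{\dagger}]=\kappa$ by (\ref{bbdag}), so that $\|b^{\dagger}\phi\|^2\geqslant\kappa$. Hence, uniformly in $\chi$, the probability of entering $\psi$ is
\begin{equation}\label{in}
  \|PR(1)(\chi\ox\phi)\|^2
  =\delta\|b^{\dagger}\phi\|^2+O(\delta^{3/2})
  \geqslant\kappa\delta+O(\delta^{3/2}).
\end{equation}

\emph{Step 4: iteration.} Divide $[0,t]$ into cycles with independent copies of $\phi$. Before each cycle, apply the unitary matrix $2P-I$ with probability $\frac12$, independently for different cycles. This leaves $p$ unchanged and turns the system state into a mixture of $\psi$ and vectors orthogonal to it. By (\ref{out}) and (\ref{in}),
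$$
  p((k+1)\delta)\leqslant(1-\kappa\delta)p(k\delta)+\eta\delta+O(\delta^{3/2}).
$$
Inside a cycle, $p$ changes by $O(\sqrt\delta)$, because the $g_a$ commute with $P$ and the first relation in (\ref{Picard}) holds. Consequently,
$$
  \int_0^tp(s)\rd s\leqslant p(0)\int_0^t\re^{-\kappa s}\rd s+\eta t^2+O(\sqrt\delta)
$$
uniformly in $\varpi$. Fix first $\eta$ and $\phi$, and then $\delta$, so that the last two terms total less than $\varepsilon/2$.

\emph{Step 5: pulses.} The protocol now contains finitely many instantaneous operations. Move the slots apart and implement each operation by a sequence of pulses of length $\nu$ in the resulting gaps. When a random operation is skipped, its interval is left in vacuum. Let $\upsilon$ be the state obtained from the tensor product of the coherent vectors on the gaps and the copies of $\phi$, each placed on the slots of its own cycle, by averaging over the random choices. The later field is in vacuum.

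The field in a gap is independent of the rest. It therefore acts as a channel on the system, tensored with the identity on the fields in the slots. Since $\cH$ is finite-dimensional, the convergence (\ref{pulse}) holds in the completely bounded norm. Hence the integral of $p$ over the slots converges to its value in Step 4 as $\nu\to0$, uniformly in $\varpi$. The gaps contribute $O(\nu)$. The modified protocol covers $[0,t]$ and $p\geqslant0$, so (\ref{stab}) holds for all small $\nu$.
\end{proof}

The relation (\ref{bbdag}) explains the appearance of the divergence. The operators $b_l$, which take the system out of $\psi$, are annihilation operators when $\bra\psi,D\psi\ket<0$, and are then suppressed by a squeezed state. For the opposite sign they are creation operators, which have no approximate null vector.

\section{SPECTRAL EDGES OF THE TRANSVERSE HAMILTONIAN}\label{sec:edge}

The results of the last two sections fit together. Consider the set of system states with nonpositive mean divergence and its support function:
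\begin{equation}\label{Sh}
  \cS:=\{\rho\in\mH_n:\ \rho\succcurlyeq0,\ \Tr\rho=1,\ \Tr(\rho D)\leqslant0\},
  \qquad
  h(K):=\max_{\rho\in\cS}\Tr(\rho K).
\end{equation}

\begin{theorem}\label{th:edge}
Suppose the $n$-level system (\ref{dU}) satisfies (\ref{Lie}). Then, for any $K\in\mH_n$,
\begin{equation}\label{dual}
  h(K)=\min_{\theta\geqslant0}\lmax(K-\theta D),
\end{equation}
and, for any minimizer $\theta$ and all $t\geqslant0$,
\begin{equation}\label{edge}
  h(K)t\leqslant\lmax(Q_K(t))\leqslant h(K)t+2\theta\ln n .
\end{equation}
Moreover, the general transverse Hamiltonian (\ref{Q}) is bounded above uniformly in $t$ if and only if there exist $G\in\mH_n$ and $\theta\geqslant0$ such that
\begin{equation}\label{cone}
  M=i[G,L],
  \qquad
  K\preccurlyeq i[G,H]+\theta D .
\end{equation}
\end{theorem}

\begin{proof}
The equality (\ref{dual}) is a standard duality relation, which we verify in order to obtain a pure maximizer. The function $f(\theta):=\lmax(K-\theta D)$ is convex, and $h(K)\leqslant f(\theta)$ for all $\theta\geqslant0$. Since $\Tr D=0$, either $f$ is constant or $f(\theta)\to+\infty$ as $\theta\to+\infty$, so a minimizer $\theta\geqslant 0$ exists. The values of $\bra\psi,D\psi\ket$ on the unit vectors of the top eigenspace of $K-\theta D$ fill an interval $[a,b]$, and the right and left derivatives of $f$ at $\theta$ are $-a$ and $-b$. Minimality implies that $a\leqslant0$, and also that $b\geqslant0$ if $\theta>0$. Hence this eigenspace contains a unit vector $\psi$ with
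\begin{equation}\label{psi}
  \bra\psi,D\psi\ket\leqslant0,
  \qquad
  \theta\bra\psi,D\psi\ket=0,
  \qquad
  \bra\psi,K\psi\ket=f(\theta),
\end{equation}
which proves (\ref{dual}).

The upper bound in (\ref{edge}) follows from $K\preccurlyeq h(K)+\theta D$ and (\ref{2lnn}). For the lower bound, apply Theorem~\ref{th:stab} to the vector $\psi$ in (\ref{psi}), with $\varpi=\psi\psi^{\dagger}$, so that $\int_0^tp(s)\rd s\leqslant\varepsilon$. The usual estimate of the trace distance by the fidelity,
\begin{equation}\label{FG}
  \|\rho(s)-\psi\psi^{\dagger}\|_1\leqslant2\sqrt{p(s)},
\end{equation}
and the Cauchy-Schwarz inequality give $\lmax(Q_K(t))\geqslant\bE Q_K(t)\geqslant h(K)t-2\|K\|\sqrt{t\varepsilon}$, where $\varepsilon>0$ is arbitrary.

Finally, by Theorem~\ref{th:coup}, an upper bound on $Q(t)$ for some $t>0$ requires that $M=i[G,L]$. In that case, $Q(t)$ differs from $Q_{K-i[G,H]}(t)$ by at most $2\|G\|$ in norm. By (\ref{edge}), the latter operator is bounded above uniformly in $t$ if and only if $h(K-i[G,H])\leqslant0$. In view of (\ref{dual}), this is the second condition in (\ref{cone}).
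\end{proof}

Under (\ref{Lie}), Theorems~\ref{th:coup} and~\ref{th:edge} thus locate both spectral edges for every perturbation $(K,M)$, with an error which is bounded in time. The upper bound in (\ref{edge}) and the sufficiency of (\ref{cone}) do not use (\ref{Lie}). Some such assumption is needed for the lower bound. For example, if $L=0$, then $D=0$, while $Q_K(t)$ is bounded in $t$ for every $K=i[G,H]$.

\section{FEEDFORWARD QUANTUM CONTROL PROBLEM}\label{sec:ff}

In a control problem, the initial system state $\varpi$ is given and only the field state $\upsilon$ can be chosen. Let $\cS_t$ be the set of the time averages $\frac1t\int_0^t\rho(s)\rd s$ produced by the initial states $\varpi\ox\upsilon$, as $\upsilon$ ranges over all states on $\cF$.

\begin{theorem}\label{th:ff}
Suppose (\ref{Lie}) holds and $D\ne0$. Then, for every $\varpi$, the set $\cS_t$ converges to the set $\cS$ in (\ref{Sh}) in the Hausdorff distance as $t\to+\infty$. In particular, for any cost operator $Z\in\mH_n$,
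\begin{equation}\label{cost}
  \lim_{t\to+\infty}\,\inf_{\upsilon}\,\frac1t\int_0^t\bE\sj_s(Z)\rd s
  =\min_{\rho\in\cS}\Tr(\rho Z)
  =\max_{\theta\geqslant0}\lambda_{\min}(Z+\theta D).
\end{equation}
\end{theorem}

\begin{proof}
The set $\cS_t$ is convex, and its support function $h_t$ satisfies $\limsup_{t\to+\infty}h_t(K)\leqslant h(K)$ by (\ref{edge}). If $\psi$ is a unit vector with $\bra\psi,D\psi\ket<0$, then Theorem~\ref{th:stab} provides, for each $t$, an input with $\int_0^tp(s)\rd s\leqslant\kappa^{-1}+1$. By (\ref{FG}), this implies that
\begin{equation}\label{liminf}
  \liminf_{t\to+\infty}h_t(K)\geqslant\bra\psi,K\psi\ket .
\end{equation}
Now let $\bra\psi,D\psi\ket=0$. Being traceless and nonzero, $D$ has an eigenvector $\chi$ with a negative eigenvalue, and its sign can be chosen so that $\Re\bra\psi,D\chi\ket\leqslant0$. The quadratic form of $D$ is then negative at $\psi+s\chi$ for all $s>0$, so (\ref{liminf}) extends to $\psi$ by continuity. Taking $\psi$ from (\ref{psi}) shows that $h_t(K)\to h(K)$ for every $K$. For uniformly bounded convex sets in a finite-dimensional space, this is equivalent to Hausdorff convergence. The relation (\ref{cost}) is the case $K=-Z$, combined with (\ref{dual}).
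\end{proof}

The restriction to $\cS$ applies to the downstream member of any cascade, without the assumption (\ref{Lie}). Indeed, if a source has a unitary Hudson-Parthasarathy evolution $U_{\rm s}$, the series connection \cite{GJ} evolves by $U(t)U_{\rm s}(t)$. For $s\leqslant t$, the operator $U_{\rm s}(t)U_{\rm s}(s)^{\dagger}$ commutes with $\sj_s(D)$. The integrated divergence of the downstream system is therefore $U_{\rm s}(t)^{\dagger}Q_D(t)U_{\rm s}(t)\preccurlyeq2\ln n$. For example, in the coherent filtering scheme of \cite[Section VIII]{V1}, the marginal of a finite-level filter in any invariant state has a nonpositive mean divergence, whatever the plant.

\begin{example}
A two-level atom with decay rate $\gamma>0$ has $m=2$ and $c_1=\sqrt\gamma\,e_0e_1^{\dagger}$, where $e_0$ and $e_1$ are the ground and excited states. Let $\Pi:=e_1e_1^{\dagger}$. Then $D=\gamma(2\Pi-I)$, the condition (\ref{Lie}) holds, and $\cS$ is the lower half of the Bloch ball. The transverse Hamiltonian $Q_{\Pi}(t)$ for a shift of the transition frequency is the time spent in the excited state. By (\ref{edge}), for any $H$, the bottom of its spectrum is $0$, and
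\begin{equation}\label{atom}
  \frac t2\leqslant\lmax(Q_{\Pi}(t))\leqslant\frac t2+\frac{\ln2}{\gamma}.
\end{equation}
The saturation of the mean excited population at $\frac12$, familiar for steady coherent and thermal light, thus holds on long-time average for every state of the input. This includes states entangled with the atom. In contrast, ideal homodyne feedback stabilizes pure states in the open upper hemisphere \cite{WW}, so no source of light can substitute for feedback in this task.

There is also a consequence for estimation. The largest quantum Fisher information of a unitary family is the squared spectral width of its generator \cite{BFCG}. For the transition frequency, with any initial atom-field state and a joint final measurement, it is therefore $t^2/4+O(t)$ for every fixed $\gamma>0$. The value for an isolated atom with $H$ proportional to $\Pi$ is $t^2$.\hfill$\blacktriangle$
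\end{example}

\begin{example}
Consider a three-level ladder with $m=2$ and $c_1=\sqrt{\gamma_1}\,e_0e_1^{\dagger}+\sqrt{\gamma_2}\,e_1e_2^{\dagger}$, where $\gamma_1\ne\gamma_2$ are positive. Here, $D=\mathrm{diag}(-\gamma_1,\gamma_1-\gamma_2,\gamma_2)$. The matrices $c_1$ and $[D,c_1]$ are linearly independent combinations of $e_0e_1^{\dagger}$ and $e_1e_2^{\dagger}$, whence (\ref{Lie}) holds. The optimal long-time population of the middle level is
$$
  h(e_1e_1^{\dagger})=
  \begin{cases}
    1 & \text{if } \gamma_2>\gamma_1,\\
    \gamma_1/(2\gamma_1-\gamma_2) & \text{if } \gamma_2<\gamma_1 .
  \end{cases}
$$
In the first case, a suitable input keeps the system almost entirely in a radiating excited level, without any measurement.\hfill$\blacktriangle$
\end{example}

\section{CONCLUSION}\label{sec:conc}

For finite-level Hudson-Parthasarathy systems with the identity scattering matrix, continuation in the fictitious time bounds the transverse Hamiltonian of the divergence by a constant and gives an entropy inequality for arbitrary independent inputs. Under the Lie rank condition, this bound determines the spectral edges of all bounded transverse Hamiltonians up to an error which does not grow in time. If the divergence is nonzero, it also determines the optimal long-time cost of control without feedback. We have not determined the best constant in (\ref{2lnn}) for a fixed $n$, the edges when (\ref{Lie}) fails, or the effect of a power constraint on the input.

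\end{document}
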